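\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\Reg}{{\rm Regret}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Learning Markov Games from Half of the Past:\\ Simpler Proofs without Covers or Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in an unknown Markov game would like to earn as much as her best fixed policy in hindsight, whatever the opponent does. Liu, Wang and Jin (2022) showed that $\sqrt K$ regret is attainable if the opponent's policy is disclosed after every episode and either the baseline class or the opponent's class is small. Their proof for the second case combines a lazily updated model, covers of policy mixtures, and repeated restarts of exponential weights.

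We give a short proof that needs none of these devices. The learner simply plays an optimistic best response to \emph{a random half of the past episodes}, and the analysis is a telescoping sum together with a bound on the largest binomial probability. The guarantee also improves: $d$ distinct opponent policies cost $2H\sqrt{dK}$ in place of $\tilde\cO(\sqrt{dSAH^3K}+dH\sqrt K)$. We also give short, self-contained proofs of their bound for small baseline classes and of their exponential lower bounds for undisclosed policies.
\end{abstract}

\section{Introduction}

Playing a Nash equilibrium protects a learner from a strong opponent, but may gain nothing from a weak one. Regret against the best fixed policy in hindsight asks for both protection and profit. In a Markov game this means solving two problems together, since the learner must explore unknown transitions while responding to an arbitrary sequence of opponent policies.

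Liu, Wang and Jin \cite{LWJ} solved both problems when the opponent reveals her policy after each episode. Their main positive result has two parts. Theorem~6 of \cite{LWJ} competes with a finite baseline class by running exponential weights on optimistic value estimates. Theorem~7 competes with \emph{all} history-dependent policies when the opponent uses few distinct policies, which are not known in advance.

Most of the work lies in the second part. There are too many history-dependent policies for exponential weights, so \cite{LWJ} keeps only the best responses to a cover of the mixtures of past opponent policies. This list becomes obsolete whenever the model estimate changes or a new opponent policy appears. The algorithm therefore freezes the model, watches for doubling counters, rebuilds the list, and restarts. It is natural to ask:
\begin{center}
\textbf{Can one compete with all policies by a single argument that never restarts?}
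\end{center}
We show that one can. Below, $S$, $A$, $H$ and $K$ count the states, action pairs, steps per episode and episodes.

\paragraph{Upper bounds (revealed-policy setting).}
Our main contribution is a new proof of the guarantee in Theorem~7 of \cite{LWJ}, by means of a simpler learner (Theorem~\ref{thm:main}). It rests on two observations.
\begin{itemize}
\item \emph{Subsampling replaces the cover.} A best response to a set of past episodes depends only on how often each opponent policy occurs in the set. For a random set these counts are binomial, so one more occurrence hardly changes their law. The number of available responses plays no role.
\item \emph{Monotonicity replaces the restarts.} If optimistic estimates are only allowed to decrease, then updating the model can only lower the best total score on the past. This is the direction that the telescoping argument needs, so model updates cost nothing.
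\end{itemize}
The unknown transitions enter through one lemma, which we prove in full. The same lemma gives Theorem~6 of \cite{LWJ}, for the original algorithm and parameters (Theorem~\ref{thm:finite}). For that part our proof shortens the original one but keeps its strategy. Table~\ref{tab} compares the ingredients.

\paragraph{Lower bounds (standard setting).}
When policies are not revealed, \cite{LWJ} proves exponential lower bounds by simulating POMDPs and latent MDPs and then invoking hardness results for those models. As a complement to the main proof, we obtain both bounds directly from one game with three states (Theorem~\ref{thm:lower}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Task} & \textbf{Proof of Theorem 7 in \cite{LWJ}} & \textbf{Proof of Theorem \ref{thm:main}}\\ \hline\hline
Competing with all policies & cover of mixtures, exponential weights & one best response\\ \hline
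Model updates & lazy counters, doubling, restarts & running minimum\\ \hline
New opponent policies & new cover, new learning rate, restart & no special treatment\\ \hline
Optimism & auxiliary value function, two inductions & one telescoping sum\\ \hline
Martingale bounds & one per interval, one for the bonuses & one martingale\\ \hline\hline
Cost of $d$ opponent policies & $\tilde\cO(\sqrt{dSAH^3K}+dH\sqrt K)$ & $2H\sqrt{dK}$\\ \hline
\end{tabular}
\caption{The two proofs. Both pay a further $\tilde\cO(\sqrt{S^2AH^4K})$ to learn the transitions.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Markov games with adversarial opponents.}
The problem and the optimistic evaluation that we use come from \cite{LWJ}. Zhan, Lee and Yang \cite{ZLY} carry the exponential-weights approach over to general function approximation. Other later papers change the benchmark, for example to policy regret \cite{NA} or to empirical Nash values \cite{LLZR}. We know of no proof of the guarantee in Theorem~7 of \cite{LWJ} other than the original.

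\paragraph{Perturbed leaders and sampled fictitious play.}
Best responding to a random subset of the past is an existing rule, called sampled fictitious play. Li and Tewari \cite{LT} study exactly our sampling scheme in known matrix games. Using Littlewood--Offord theory, they prove regret $\cO(N^2\sqrt{K\log\log K})$ for a learner with $N$ actions. That bound does not help here, because $N$ is doubly exponential in $H$. Like them, we begin with the ``be the leader'' argument. This argument, and the idea of comparing a perturbation with its shift, are due to Hannan \cite{Han} and Kalai and Vempala \cite{KV}. We apply the shift to the binomial counts of opponent policies, and we let the payoff function decrease over time.

\paragraph{Optimism in adversarial MDPs.}
Perturbed leaders were combined with optimistic models by Neu, Gy\"orgy and Szepesv\'ari \cite{NGS}. Dai, Luo and Chen \cite{DLC} use them with nested confidence sets, of which our running minimum is an analogue. In both papers the adversary chooses only the rewards. Summing Bellman residuals along the true dynamics is also a standard technique; see, e.g., \cite{CYJW}.

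\paragraph{Combination locks and latent MDPs.}
The combination lock is a standard hard instance for POMDPs \cite{KAL,JKKL}. The idea of hiding a lock in a mixture of deterministic models, so that all wrong guesses look alike, is due to Kwon et al.\ \cite{KECM}. Our lower-bound game is a compact variant of their construction.

\section{Preliminaries}

We use the model of \cite{LWJ}. An episode starts in a fixed state $s_1$. At step $h\in[H]$ the two players act simultaneously, and both then see the action pair $\ba_h$. The learner earns $r_h(s_h,\ba_h)\in[0,1]$, and the next state is $s_{h+1}\sim\P_h(\cdot\mid s_h,\ba_h)$. There are $S$ states and $A$ action pairs. The learner knows $r$ but not $\P$.

\paragraph{Policies and values.}
A \emph{general policy} assigns an action distribution to every history $\tau_h=(s_1,\ba_1,\dots,s_h)$. A \emph{Markov policy} uses only $h$ and $s_h$. We write $\E_{\mu\times\nu}$ for expectation over an episode in which the learner follows $\mu$ and the opponent follows $\nu$, and put
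\[
\textstyle V(\mu,\nu)=\E_{\mu\times\nu}\sum_{h=1}^H r_h(s_h,\ba_h).
\]
Let $\Phi_{\rm det}$ be the finite set of the learner's deterministic general policies, listed in a fixed order. Drawing an action for every history in advance expresses any general policy as a mixture over $\Phi_{\rm det}$, and the mixture does not depend on $\nu$. In the same way, a Markov policy is a mixture of deterministic Markov policies.

\paragraph{Learning objective.}
In episode $k\in[K]$ the learner draws $\mu^k$ from a distribution $\bp^k$ determined by the past. Simultaneously the opponent picks a general policy $\nu^k$, which may depend on all earlier episodes. The regret against a baseline class $\Phi^\star$ is
\[
\Reg_{\Phi^\star}(k)=\max_{\mu\in\Phi^\star}\sum_{t=1}^k\big(V(\mu,\nu^t)-V(\mu^t,\nu^t)\big).
\]
We drop the subscript when the baseline is the class of all general policies. By the mixture property, $\Reg(k)=\Reg_{\Phi_{\rm det}}(k)$. The learner is shown $\nu^k$ after episode $k$ in the \emph{revealed-policy setting}, and sees only the trajectory in the \emph{standard setting}.

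\section{Results for the Standard Setting}\label{sec:standard}

The following result explains why the upper bounds require revealed policies. It contains Theorems~2 and~4 of \cite{LWJ}, and is not used in the rest of the paper.

\begin{theorem}\label{thm:lower}
For each $H\ge2$ there is a known Markov game with $S=3$ and $A=6$ in which, for every $K$ and every learner, the expected regret against Markov policies is at least
\begin{itemize}
\item[(a)] $\min\{K,2^{H-2}\}/2$, for some opponent who always plays the same general policy;
\item[(b)] $\min\{K,2^{H-2}\}/(2H)$, for some opponent who draws each $\nu^k$ independently and uniformly from a set of $H$ Markov policies.
\end{itemize}
\end{theorem}

In this game the learner must guess a secret string. In part (b) the opponent may interrupt a guess, but the time of interruption is uniformly distributed whatever the guess is. Appendix~\ref{app:lower} gives the proof.

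\section{Results for the Revealed-policy Setting}\label{sec:revealed}

Both learners below use the optimistic policy evaluation of \cite{LWJ}. Fix $\delta\in(0,1)$ and $\iota\ge\log(3SAHK/\delta)$.\footnote{This includes the choice $\iota=c\log(SAHK/\delta)$ of \cite{LWJ} for every $c\ge3$, unless $SAHK=1$, in which case the regret is zero.} Let $N_h^k(s,\ba)$ count the visits to $(s,\ba)$ at step $h$ before episode $k$. Let $\widehat\P^k_h(\cdot\mid s,\ba)$ be the empirical law of the next state on those visits, taken uniform if there are none. The bonus is
\[
\beta_h^k(s,\ba)=H\sqrt{S\iota/\max\{N_h^k(s,\ba),1\}}.
\]
Given $k$, $\mu$ and $\nu$, start from $\up V_{H+1}=0$ and define
\begin{equation}\label{eq:ope}
\begin{aligned}
\up Q_h(\tau_h,\ba)&=\min\Big\{r_h(s_h,\ba)+\E_{s'\sim\widehat\P_h^k(\cdot\mid s_h,\ba)}\up V_{h+1}(\tau_h,\ba,s')+\beta_h^k(s_h,\ba),\ H-h+1\Big\},\\
\up V_h(\tau_h)&=\E_{\ba\sim(\mu\times\nu)(\cdot\mid\tau_h)}\up Q_h(\tau_h,\ba).
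\end{aligned}
\end{equation}
The optimistic value is $\up V^k(\mu,\nu)=\up V_1(s_1)\in[0,H]$.

\subsection{Finite baseline policy class}

\paragraph{Algorithm.}
\textsf{OP-EXP3} \cite{LWJ} starts from the uniform distribution $\bp^1$ on $\Phi^\star$ and sets
\[
\bp^{k+1}(\mu)\propto\exp\Big(\eta_k\sum_{t=1}^k\up V^t(\mu,\nu^t)\Big),\qquad \eta_k=\sqrt{\frac{\log|\Phi^\star|}{kH^2}}.
\]

\paragraph{Theoretical guarantee.}
The next statement is Theorem~6 of \cite{LWJ} with explicit constants. It is proved in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let $\Phi^\star$ be a finite class of general policies. Against any opponent, with probability at least $1-\delta$, \textsf{OP-EXP3} satisfies
\[
\Reg_{\Phi^\star}(k)\le 2H\sqrt{k\log|\Phi^\star|}+8\sqrt{kS^2AH^4\iota^2}\qquad\text{for all }k\in[K].
\]
\end{theorem}

There are at most $A^{SH}$ deterministic Markov policies. Taking them as $\Phi^\star$ gives regret $\cO(\sqrt{kS^2AH^4\iota^2})$ against all Markov policies.

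\subsection{Finite unknown opponent policy class}

\paragraph{Algorithm.}
Algorithm~\ref{alg} scores each pair of policies by the smallest optimistic value it has received so far. It then best responds to a fresh random subset of the past. It has no learning rate, and it never tests whether an opponent policy is new.

\begin{algorithm}[h]
\caption{\textsl{Optimistic Sampled Fictitious Play}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE let $U^k(\mu,\nu)=\min_{t\le k}\up V^t(\mu,\nu)$
\STATE draw a uniformly random subset $I_k\subseteq\{1,\dots,k-1\}$, independently of the past
\STATE play the first policy $\mu^k\in\Phi_{\rm det}$ that maximizes $\sum_{i\in I_k}U^k(\mu,\nu^i)$
\STATE record the trajectory and the revealed policy $\nu^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.}
Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
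Let $d_k$ be the number of distinct policies among $\nu^1,\dots,\nu^k$. Against any opponent, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg(k)\le 2H\sqrt{kd_k}+8\sqrt{kS^2AH^4\iota^2}\qquad\text{for all }k\in[K].
\]
\end{theorem}

With the same feedback, the same baseline and the same quantifiers, Theorem~7 of \cite{LWJ} gives
\[
\Reg(k)\le\cO\Big(\sqrt{k\big(S^2AH^2+|\Psi^k|SAH+|\Psi^k|^2\big)H^2\iota^2}\Big),
\]
where $\Psi^k=\{\nu^1,\dots,\nu^{k-1}\}$. Since $d_k\le|\Psi^k|+1$, Theorem~\ref{thm:main} implies this bound, with Algorithm~\ref{alg} as the learner in place of their restarting algorithm. Moreover, the term that depends on the opponent is now $o(k)$ whenever $d_k=o(k)$, where the earlier bound needed $d_k=o(\sqrt k)$. Both algorithms maximize over general policies, and neither is claimed to run in polynomial time.

\section{Conclusion}

Competing with all history-dependent policies takes only optimistic estimates that decrease over time and a best response to a random half of the past. This removes the cover, the lazy model and the restarts from the proof of Liu, Wang and Jin. It also lowers the dependence on the number of opponent policies from linear to square root. We have not tried to improve the cost $\tilde\cO(\sqrt{S^2AH^4K})$ of learning the transitions.

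\appendix

\section{Proofs for Section \ref{sec:standard}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The states are $0,1,\bot$, with $s_1=0$. The learner plays a bit, and the opponent plays \textsf{go}, \textsf{stop} or \textsf{pay}. The reward is $1$ for \textsf{pay} and $0$ otherwise. After a \textsf{stop} the state is $\bot$ for the rest of the episode. Until then, the next state is the bit just played.

Draw a secret $\theta\in\{0,1\}^{H-1}$ uniformly. It suffices to bound the regret on average over $\theta$. By conditioning on the learner's randomness, we may assume that she and her policies are deterministic. Her \emph{guess} $g^k$ is the string of the first $H-1$ bits that $\mu^k$ plays if the opponent keeps playing \textsf{go}. We compare her with the Markov policy that plays $\theta$.

(a) The opponent pays at step $H$ if the first $H-1$ bits were $\theta$, and plays \textsf{go} in all other cases. Up to and including the first correct guess, the guesses then follow a list that does not depend on $\theta$. Hence
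\begin{equation}\label{eq:guess}
\Pr(g^k=\theta)\le k/2^{H-1},
\end{equation}
and the expected regret is at least $\sum_{k\le K}\Pr(g^k\ne\theta)\ge\min\{K,2^{H-2}\}/2$.

(b) Define Markov policies $\nu_0,\dots,\nu_{H-1}$ as follows. At step $h+1$, a state $a\neq\bot$ is the learner's $h$th bit. In this state $\nu_j$ plays \textsf{stop}, and we say that it \emph{stops at position $h$}, if
\[
(h=j\text{ and }a=\theta_h)\qquad\text{or}\qquad(h>j\text{ and }a\ne\theta_h).
\]
In addition, $\nu_0$ pays at step $H$ in state $\theta_{H-1}$. All other actions are \textsf{go}. A payment occurs exactly when $j=0$ and the guess is correct.

Let $w_1<\dots<w_m$ be the wrong positions of a guess, and put $w_0=0$ and $w_{m+1}=\infty$. Then $\nu_{w_i}$ stops at position $w_{i+1}$ for $0\le i\le m$, where $\infty$ means never. Every other $\nu_j$ stops at position $j$. So for every guess and secret, the map from $j$ to the stopping position is a bijection onto $[H-1]\cup\{\infty\}$.

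We may therefore generate the play by drawing i.i.d.\ uniform stopping positions $T^1,\dots,T^K$, independent of $\theta$, and recovering each $\nu^k$ from the bijection. If $g^k\neq\theta$, the trajectory of episode $k$ is determined by $\mu^k$ and $T^k$ alone. Conditionally on $T^1,\dots,T^K$, the argument for \eqref{eq:guess} thus applies again. A correct guess now earns $1/H$ in expectation, which divides the bound in (a) by $H$.
\end{proof}

\section{Proofs for Section \ref{sec:revealed}}

We use two standard facts. The first is the Azuma--Hoeffding inequality \cite[Appendix A]{CBL}. If $(\cG_t)$ is a filtration and $X_t\in[0,R]$ is $\cG_{t+1}$-measurable, then for $x>0$,
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{t=1}^n\big(\E[X_t\mid\cG_t]-X_t\big)>R\sqrt{nx/2}\Big)\le e^{-x}.
\end{equation}
The second is a counting bound. Suppose that a list of $k$ items takes $d$ distinct values, with multiplicities $m_1,\dots,m_d$, and that its $t$th item has occurred $n_t$ times before. By Cauchy--Schwarz,
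\begin{equation}\label{eq:count}
\sum_{t=1}^k\frac1{\sqrt{n_t+1}}=\sum_{i=1}^d\sum_{j=1}^{m_i}\frac1{\sqrt j}\le2\sum_{i=1}^d\sqrt{m_i}\le2\sqrt{dk}.
\end{equation}

\subsection{The cost of optimism}

\begin{lemma}[Optimism]\label{lem:opt}
For any learner and any opponent, with probability at least $1-\delta$, the following hold for all $k\in[K]$:
\begin{itemize}
\item[(a)] $V(\mu,\nu)\le\up V^k(\mu,\nu)$ for all general policies $\mu,\nu$;
\item[(b)] $\sum_{t=1}^k\E_{\mu\sim\bp^t}\up V^t(\mu,\nu^t)\le\sum_{t=1}^kV(\mu^t,\nu^t)+8\sqrt{kS^2AH^4\iota^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $(h,s,\ba)$, draw in advance the i.i.d.\ next states to be used on successive visits. Apply \eqref{eq:azuma} with $x=2S\iota$ to the first $n\le K$ draws and to the indicator of each set of states. Outside an event of probability $2^SSAHKe^{-2S\iota}\le\delta/3$, every $\widehat\P^k_h(\cdot\mid s,\ba)$ is then within $\beta_h^k(s,\ba)/H$ of $\P_h(\cdot\mid s,\ba)$ in total variation. For unvisited pairs this holds trivially, as $\iota\ge1$.

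Suppose that these bounds hold. Fix $k,\mu,\nu$ in \eqref{eq:ope} and put
\[
y_h=r_h(s_h,\ba_h)+\E_{s'\sim\P_h(\cdot\mid s_h,\ba_h)}\up V_{h+1}(\tau_h,\ba_h,s').
\]
Since $0\le\up V_{h+1}\le H-h$, the first entry of the minimum in \eqref{eq:ope} lies in $[y_h,y_h+2\beta_h^k(s_h,\ba_h)]$, and the second is at least $y_h$. Thus $0\le\up Q_h(\tau_h,\ba_h)-y_h\le2\beta_h^k(s_h,\ba_h)$. Under $\E_{\mu\times\nu}$, this difference has the same mean as $\up V_h(\tau_h)-\up V_{h+1}(\tau_{h+1})-r_h(s_h,\ba_h)$. Summing over $h$ gives
\begin{equation}\label{eq:sandwich}
0\le\up V^k(\mu,\nu)-V(\mu,\nu)\le2\,\E_{\mu\times\nu}\sum_{h=1}^H\beta_h^k(s_h,\ba_h),
\end{equation}
which proves (a).

For (b), let $\cG_t$ be generated by the first $t-1$ episodes and $\nu^t$. Along the trajectory of episode $t$, put
\[
X_t=V(\mu^t,\nu^t)+2\sum_{h=1}^H\beta_h^t(s_h^t,\ba_h^t)\in\big[0,\,3H^2\sqrt{S\iota}\big].
\]
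By \eqref{eq:sandwich}, $\E_{\mu\sim\bp^t}\up V^t(\mu,\nu^t)\le\E[X_t\mid\cG_t]$. By \eqref{eq:azuma} with $x=\iota$, outside a further event of probability $Ke^{-\iota}\le\delta/3$, we have for all $k\in[K]$
\[
\sum_{t=1}^k\E[X_t\mid\cG_t]\le\sum_{t=1}^kX_t+\frac3{\sqrt2}\sqrt{kSH^4\iota^2}.
\]
Finally, use $\max\{n,1\}\ge(n+1)/2$ and apply \eqref{eq:count} to the pairs $(s_h^t,\ba_h^t)$ for each $h$. The bonuses contribute at most $4\sqrt2\sqrt{kS^2AH^4\iota}$ to $\sum_{t\le k}X_t$. Since $4\sqrt2+3/\sqrt2<8$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

The case $|\Phi^\star|=1$ is trivial. Otherwise, write $g_t(\mu)=\up V^t(\mu,\nu^t)\in[0,H]$. Exponential weights satisfies
\begin{equation}\label{eq:hedge}
\max_{\mu\in\Phi^\star}\sum_{t=1}^kg_t(\mu)\le\sum_{t=1}^k\E_{\mu\sim\bp^t}g_t(\mu)+2H\sqrt{k\log|\Phi^\star|}.
\end{equation}
Bounding the left side from below by Lemma~\ref{lem:opt}(a), and the right side from above by Lemma~\ref{lem:opt}(b), proves the theorem.

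For completeness, here is the textbook argument for \eqref{eq:hedge} (cf.\ \cite[Chapter 2]{CBL}). Put $\eta_0=\eta_1$ and $W_t(\eta)=\eta^{-1}\log\E_{\mu\sim\bp^1}\exp(\eta\sum_{i\le t}g_i(\mu))$, which is nondecreasing in $\eta$ by Jensen's inequality. Hoeffding's lemma states that $\log\E e^{\eta Y}\le\eta\E Y+\eta^2H^2/8$ for $Y\in[0,H]$. Therefore
\[
W_t(\eta_t)\le W_t(\eta_{t-1})\le W_{t-1}(\eta_{t-1})+\E_{\mu\sim\bp^t}g_t(\mu)+\eta_{t-1}H^2/8.
\]
Sum over $t$, using $W_0=0$ and $\sum_{t\le k}\eta_{t-1}\le3\eta_1\sqrt k$. Since the left side of \eqref{eq:hedge} is at most $W_k(\eta_k)+\eta_k^{-1}\log|\Phi^\star|$, the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The next lemma concerns fixed sequences. Its expectations are averages over subsets only.

\begin{lemma}[Half of the past]\label{lem:half}
Let $\Phi$ be a finite ordered set, let $\nu^1,\dots,\nu^k$ take $d$ distinct values, and let $U^1\ge\dots\ge U^k$ be functions of $(\mu,\nu)$ with values in $[0,H]$. For $I\subseteq[k]$, let $b_t(I)$ be the first maximizer in $\Phi$ of $\sum_{i\in I}U^t(\mu,\nu^i)$. If $I_t$ is a uniformly random subset of $[t-1]$, then
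\[
\max_{\mu\in\Phi}\sum_{t=1}^kU^k(\mu,\nu^t)\le\sum_{t=1}^k\E\,U^t\big(b_t(I_t),\nu^t\big)+2H\sqrt{dk}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: adding the current episode to the sample would give no regret.}
Let $M_t(I)=\max_\mu\sum_{i\in I}U^t(\mu,\nu^i)$, and put $F_t=\E M_t(I_{t+1})$ and $F_0=0$. For $I\subseteq[t-1]$, splitting off the term $i=t$ gives
\[
M_t(I\cup\{t\})\le M_t(I)+U^t\big(b_t(I\cup\{t\}),\nu^t\big).
\]
Also $\E M_t(I_t)\le F_{t-1}$, because $U^t\le U^{t-1}$ (for $t=1$ both sides vanish). Hence
\[
F_t=\tfrac12\E M_t(I_t)+\tfrac12\E M_t(I_t\cup\{t\})\le F_{t-1}+\tfrac12\E\,U^t\big(b_t(I_t\cup\{t\}),\nu^t\big).
\]
Each index in $[k]$ belongs to $I_{k+1}$ with probability $1/2$, so $F_k\ge\frac12\sum_{t\le k}U^k(\mu,\nu^t)$ for every $\mu$. Summing over $t$ yields
\begin{equation}\label{eq:btl}
\max_{\mu\in\Phi}\sum_{t=1}^kU^k(\mu,\nu^t)\le\sum_{t=1}^k\E\,U^t\big(b_t(I_t\cup\{t\}),\nu^t\big).
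\end{equation}

\emph{Step 2: leaving it out changes little.}
Fix $t$, and let $n=n_t$ be the number of indices $i<t$ with $\nu^i=\nu^t$. Condition on which of the \emph{other} indices belong to $I_t$. The number $Z$ of these $n$ indices that belong to $I_t$ has law $q_j=2^{-n}\binom nj$. The objective defining $b_t(I_t)$ now depends only on $Z$, and adding $t$ to $I_t$ replaces $Z$ by $Z+1$. So for some function $f$ with values in $[0,H]$,
\[
U^t\big(b_t(I_t),\nu^t\big)=f(Z),\qquad U^t\big(b_t(I_t\cup\{t\}),\nu^t\big)=f(Z+1).
\]
Put $q_{-1}=q_{n+1}=0$. The sequence $(q_j)$ rises and then falls, so its decrements add up to its maximum. Thus
\[
\E f(Z+1)-\E f(Z)=\sum_{j=0}^{n+1}(q_{j-1}-q_j)f(j)\le H\max_jq_j\le\frac H{\sqrt{n+1}}.
\]
The last inequality holds because, with $m=\lceil n/2\rceil$,
\[
\big(\max_jq_j\big)^2=\prod_{i=1}^m\Big(\frac{2i-1}{2i}\Big)^2\le\prod_{i=1}^m\frac{2i-1}{2i+1}=\frac1{2m+1}.
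\]
Replacing $I_t\cup\{t\}$ by $I_t$ in \eqref{eq:btl} therefore costs at most $\sum_{t\le k}H/\sqrt{n_t+1}$, which is at most $2H\sqrt{dk}$ by \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix any run on which the conclusions of Lemma~\ref{lem:opt} hold, and any $k\in[K]$. The functions $U^t$ of Algorithm~\ref{alg} are nonincreasing in $t$, and $V\le U^t\le\up V^t$ by Lemma~\ref{lem:opt}(a). Because the subset is drawn afresh in every episode, $\bp^t$ is the law of $b_t(I)$ for a uniform $I\subseteq[t-1]$. Lemma~\ref{lem:half} holds for all sequences, so it applies to the realized $U^t$ and $\nu^t$, even if the opponent is adaptive. Hence
\[
\max_{\mu\in\Phi_{\rm det}}\sum_{t=1}^kV(\mu,\nu^t)
\le\max_{\mu\in\Phi_{\rm det}}\sum_{t=1}^kU^k(\mu,\nu^t)
\le\sum_{t=1}^k\E_{\mu\sim\bp^t}\up V^t(\mu,\nu^t)+2H\sqrt{kd_k}.
\]
Lemma~\ref{lem:opt}(b) now gives the claimed bound.
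\end{proof}

\end{document}
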